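# The Repeated Bias Method for Centered Principal Component Analysis with Cellwise Outliers

Claude

*Autonomous unpublished manuscript*

The bias method of He, Wan, Jin and Schweitzer reduces centered robust PCA to uncentered robust PCA by appending one large constant to every point. Their theorem covers squared error, with outliers that are entire points. When individual cells can be outliers, we show that the method fails for every value of the constant. We repair it by repeating the constant, and determine exactly how many copies are required. For rank $r$ and dimension $m$ the number is $\min(k+1,m-r)$ if there are $k$ outlier cells in total. It is $(r+2)s+1$ if there are $s$ outlier cells per point and $m>(r+2)s+r$. No function of the point can be appended in fewer coordinates. The reduction allows weights and missing values. It preserves every entrywise $\ell_p$ error within a factor $1+\epsilon$, and for $p\le1$ it is exact at a finite bias.

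Additional Key Words and Phrases: Cellwise Outliers, Low Rank Plus Sparse, Matrix Rigidity, Centering.

## 1 INTRODUCTION

Centered Principal Component Analysis (PCA) fits an affine subspace to the data, and uncentered PCA fits a linear subspace. Each can be made robust in three common ways. One can discard entire points. One can discard individual cells, as in the low rank plus sparse model [3, 5]. Or one can replace the squared error with an $\ell_p$ error or a bounded loss. See, e.g. [2, 4, 6, 13]. In all three cases the center has to be estimated together with the subspace, while approximation algorithms such as [2, 6] are designed for the uncentered problem.

The closest earlier work is the bias method of He, Wan, Jin and Schweitzer [11] (see also [12, 16]), which treats the first case. It appends a constant $b$ to each point and raises the rank by one. Theorem 2 of [11] states that, for a given set of discarded points, the uncentered squared error of the new data tends to the centered squared error of the original data as $b\to\infty$. The other two cases are set aside there. Deshpande and Pratap [7] also discard entire points, and obtain an additive approximation for the centered problem.

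A small example shows what goes wrong with cells. We wish to fit a line to the columns of $X$, ignoring one cell:

$$X=\begin{pmatrix}1&2&3&0\\2&3&4&0\\3&4&5&0\end{pmatrix},\quad X_b=\begin{pmatrix}1&2&3&0\\2&3&4&0\\3&4&5&0\\b&b&b&b\end{pmatrix},\quad L=\begin{pmatrix}1&2&3&0\\2&3&4&0\\3&4&5&0\\b&b&b&\mathbf 0\end{pmatrix}.$$

Whichever cell is ignored, two rows of $X$ stay intact, and in those rows the four points are not collinear. The centered error is therefore positive. But $L$ has rank 2 and differs from $X_b$ in one cell, so the uncentered error is zero for every $b$. The bias itself has been declared an outlier.

Our main result extends Theorem 2 of [11] from sets of points to sets of cells, with an explicit relative error bound. Several bias rows are appended, and each of them may contain outliers. It is enough that every $r+2$ points have an undamaged bias row in common. This gives black box reductions for all three kinds of robustness, with the following numbers of bias rows.

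| Robustness model | Bias rows, necessary and sufficient |
|---|---|
| $k$ cells in total | $\min(k+1,\,m-r)$ |
| $s$ cells per point, $m>(r+2)s+r$ | $(r+2)s+1$ |
| Unbounded entrywise loss | $1$ |
| Bounded entrywise loss | $m-r$ |

Several ingredients are classical. A constant coordinate is used in affine subspace clustering [14] and in matrix completion [9]. Enforcing a constraint through a heavily weighted row is the method of weighting [15], and our exactness for $p\le1$ is in the spirit of exact penalties [10]. The proofs use maximal volume bases (e.g., [1]) and Reed–Solomon codes. To our knowledge the cellwise theorem and the thresholds are new.

### Paper organization

Section 2 defines the errors. Section 3 gives the method, its guarantees, and the matching lower bounds. Section 4 shows that the bias need not grow with the size of the outliers. Section 5 treats general losses and approximation schemes. The technical proofs are in the appendix.

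## 2 THE CENTERED AND THE CELLWISE VARIANTS

Let $X$ be a real $m\times n$ matrix with columns $x_j$, and let $0\le r<m$. Fix $0<p\le\infty$ and weights $w_{ij}\ge0$, where a zero weight marks a missing value. For a set $O$ of cells define

$$\|A\|_O=\Big(\sum_{(i,j)\notin O}|w_{ij}A_{ij}|^p\Big)^{1/p},$$

with the maximum used for $p=\infty$. Cells outside $O$ are called *kept*.

### The centered variant

A matrix $Y$ has *centered rank* at most $r$ if its columns lie in an $r$-flat, that is, an affine subspace of dimension $r$. Equivalently, $Y-\mu\mathbf 1^T$ has rank at most $r$ for some $\mu$. The error is

$$E_c(r,O)=\inf\{\|X-Y\|_O:\ Y\text{ has centered rank}\le r\}.\tag{1}$$

### The uncentered variant

Let $X_b$ be $X$ with $t\ge1$ additional *bias rows*, whose cells have value $b$ and weight 1. The set $O$ may contain bias cells, which play no role in (1). The error is

$$E_u(r+1,O)=\inf\{\|X_b-L\|_O:\ \operatorname{rank}L\le r+1\}.\tag{2}$$

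We write infima because the minimum need not exist when cells are ignored [8].

### The outlier budgets

The *total budget* $k$ allows at most $k$ cells in $O$. The *point budget* $s$ allows at most $s$ cells in each column. In addition to either, $O$ may contain up to $h$ entire *removed* columns, whose cells are not counted. A set obeying the budget is *admissible*. The same rule applies to $X$ and to $X_b$, so bias cells are not protected. The minima of (1) and (2) over admissible sets are $\mathrm{OPT}_c(X)$ and $\mathrm{OPT}_u(X_b)$.

The setting of [11] is $p=2$, unit weights, $k=0$ and $t=1$. The errors there are the squares of (1) and (2), divided by $n-h$.

## 3 THE REPEATED BIAS METHOD

Accuracy is controlled by a parameter $\gamma$, always taken in the range shown in the following definition:

$$F(\gamma)=\begin{cases}\Big(1+\big(\tfrac{2}{\gamma-1}\big)^q\Big)^{1/q}&\text{if }1<p\le\infty,\ \ \gamma>1,\ \ \tfrac1p+\tfrac1q=1,\\[1mm]1&\text{if }0<p\le1,\ \ \gamma\ge3^{1/p}.\end{cases}$$

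**Algorithm 1:** The repeated bias method.

**Goal:** fit a matrix of centered rank at most $r$ to $X$, within an outlier budget.

**Input:** $X$, $r$, the budget, $\gamma$, a positive $M\ge\|X\|_\emptyset$, and an uncentered algorithm ALG.

**Output:** a matrix $Y$ with columns $y_j$, and an outlier set $O'$.

**Step 1.** For the total budget set $t=\min(k+1,m-r)$ and $\kappa=1$. For the point budget set $t=(r+2)s+1$ and $\kappa=2r+3$. Form $X_b$ with any $b\ge\kappa\gamma M$.

**Step 2.** Run ALG on $X_b$ with rank $r+1$ and the same budget, obtaining $L$ and an admissible $O$.

**Step 3.** If $\|X_b-L\|_O\ge M$, return $Y=0$ and $O'=\emptyset$. Otherwise set the removed columns aside.

**Step 4.** Choose a bias row $\ell$ of $L$. For the total budget take a row with the fewest cells of $O$, and let $D$ be the set of columns of those cells. For the point budget take a row minimizing $\max_j|\ell_j-b|$, and let $D=\emptyset$.

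**Step 5.** For $j\notin D$ set $y_j=(b/\ell_j)z_j$, where $z_j$ consists of the first $m$ entries of column $j$ of $L$. These columns retain their outlier data cells.

**Step 6.** Take an $r$-flat containing these $y_j$, and $r$ coordinates onto which it projects bijectively. For $j\in D$ let $y_j$ be the point of the flat that agrees with $x_j$ on those coordinates. The outliers of that column are its other $m-r$ cells. Removed columns stay removed and receive any point of the flat.

### 3.1 Correctness

The two theorems below follow from Theorem A in the appendix. The first concerns a given outlier set.

**Theorem 1:** Let $O$ be a set of cells of $X_b$, and consider the columns that are not entirely contained in $O$. Suppose that

> **(C)** for every $r+2$ or fewer of these columns, some bias row is kept in all of them.

Let $\kappa=1$ if a single bias row is kept in all these columns, and $\kappa=2r+3$ otherwise. If $M\ge\|X\|_O$ is positive and $b\ge\kappa\gamma M$, then

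$$E_u(r+1,O)\le E_c(r,O)\le F(\gamma)\,E_u(r+1,O).$$

**Proof:**

1. Let $Y=\mu\mathbf 1^T+R$ with $\operatorname{rank}R\le r$. Appending the bias rows to $Y$ gives $\binom{\mu}{b\mathbf 1}\mathbf 1^T+\binom R0$, which has rank at most $r+1$ and the same error. This proves the left inequality.
2. Columns contained in $O$ affect neither error, so we delete them. Let $L$ have rank at most $r+1$.
3. If $\|X_b-L\|_O\ge M$, then $Y=0$ has no larger error.
4. Otherwise let $\beta$ be the $\ell_p$ norm of the residuals of $L$ on the kept bias cells. Some bias row of $L$ is within $\kappa\beta$ of $b$ in every column. For $\kappa=1$ take the row that is kept everywhere, and for $\kappa=2r+3$ use Lemma A2.
5. Theorem A gives $Y$ of centered rank at most $r$ with $\|X-Y\|_O\le F(\gamma)\|X_b-L\|_O$. Take the infimum over $L$. ■

We make three observations.

1. Theorem 2 of [11] is the case where $O$ consists of entire columns, with $p=2$ and $\gamma\to\infty$. For the value $b=10\|X\|_F$, recommended there on experimental grounds, the ratio of squared errors is at most $1+4/81$.
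2. For $p>1$ the rate $F(\gamma)=1+O(\gamma^{-q})$ cannot be improved. Take $X=(0,2)$, $r=0$, $t=1$, $O=\emptyset$ and $b=2\gamma$. Then $E_c=2^{1/p}$. The matrix $\binom1b(1-\xi,\ 1+\xi)$ has error $2^{1/p}\|(1-\xi,b\xi)\|_p$, whose minimum over $\xi$ is $2^{1/p}(1+b^{-q})^{-1/q}$. Hence $E_c/E_u\ge(1+(2\gamma)^{-q})^{1/q}$.
3. The theorem does not follow from a general principle about heavily weighted rows. Take $X=(0,1,\ast)$ with the last cell ignored, and fit one mean to the first two points and another to the third. The error is positive. Now append the group indicators $(b,b,0)$ and $(0,0,b)$. The matrix with rows $(0,1,b/\eta)$, $(b,b,0)$, $(0,\eta,b)$ has rank 2 and error $\eta$, for any $\eta>0$. So the analogous statement for two means is false.

**Theorem 2:** With the parameters of Step 1, $\mathrm{OPT}_u(X_b)\le\mathrm{OPT}_c(X)$. The output of Algorithm 1 has centered rank at most $r$, the set $O'$ is admissible, and

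$$\|X-Y\|_{O'}\le F(\gamma)\,\|X_b-L\|_O.$$

In particular, the approximation ratio of ALG is multiplied by at most $F(\gamma)$, and for $p\le1$ the two optima are equal.

If an arbitrary $t\ge1$ is used with the total budget, the error bound still holds, and the number of counted cells in $O'$ is at most

$$K(t)=k+\max(0,\,m-r-t)\,\lfloor k/t\rfloor.\tag{3}$$

**Proof:**

1. The inequality between the optima is step 1 of the previous proof. If the algorithm stops in Step 3 the other claims are immediate.
2. Under the point budget, $r+2$ columns contain at most $(r+2)s<t$ cells of $O$, so (C) holds. By Lemma A2 the chosen row satisfies the hypothesis of Theorem A, which gives the error bound. Also $O'\subseteq O$.
3. Under the total budget, the chosen row is kept in all columns outside $D$. Apply Theorem A to those columns with $\kappa=1$. The columns in $D$ lie in the same flat and contribute no error.
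4. Let $O$ have $k_0$ counted data cells and $k_1$ counted bias cells. The choice of the row gives $t|D|\le k_1$. So $O'$ has at most $k_0+(m-r)|D|\le k+(m-r-t)|D|$ counted cells, and $|D|\le\lfloor k/t\rfloor$. This proves (3).
5. Finally, $K(t)=k$ when $t\ge\min(k+1,m-r)$. ■

### 3.2 Optimality

One might hope to save rows by appending unequal constants, or nonlinear features. For any function $\varphi:\mathbb R^m\to\mathbb R^t$, let $X_\varphi$ be obtained by appending $\varphi(x_j)$ to each $x_j$. We define $\mathrm{OPT}_u(X_\varphi)$ as before, with rank $r+1$ and the same budget.

**Theorem 3:** Take unit weights, $h=0$, and any $p$.

*Part 1.* Consider the total budget $k$, with $1\le t<\min(k+1,m-r)$. For every sufficiently large $n$ there are $m\times n$ matrices $X^+$ and $X^-$ such that:

- $\mathrm{OPT}_c(X^+)=0$.
- $X^-$ has $E_c(r,O)>0$ whenever $|O|<K(t)$. In particular $\mathrm{OPT}_c(X^-)>0$.
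- For every $\varphi$, if $\mathrm{OPT}_u(X^+_\varphi)=0$ then $\mathrm{OPT}_u(X^-_\varphi)=0$.

*Part 2.* Consider the point budget $s$, with $1\le t\le(r+2)s$, $m>(r+2)s+r$ and $n\ge r+2$. There is an $m\times n$ matrix $X^-$ with $\mathrm{OPT}_c(X^-)>0$ and $\mathrm{OPT}_u(X^-_\varphi)=0$ for every $\varphi$.

The proof is in Section 7.1. Thus, with fewer rows than in Step 1, no $\varphi$ preserves the optimum within any finite factor. A constant $\varphi$ always gives $\mathrm{OPT}_u(X^+_\varphi)=0$, so the same $X^-$ defeats every value of $b$. Part 1 also shows that the tradeoff (3) is attained for every $t$ below the threshold.

## 4 PRACTICALITY

In Algorithm 1, as in [11], the bias is proportional to a norm of all the data. A single huge outlier then forces a huge $b$, and [11] reports round off problems for large $b$. We show that a trimmed norm is enough.

**Theorem 4:** Take unit weights and $p\ge1$. Let $O_0$ be any admissible set of data cells, and let $M_0\ge\|X\|_{O_0}$ be positive. Consider either of the following cases.

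*Case 1.* The total budget is used, $n>2(k+h)$, and $M=M_0$.

*Case 2.* The point budget is used with a further limit of $s'$ counted cells per row, $n>2(r+1)s'+2h$, and $M=(r+1)(mn)^{1/p}M_0$.

Change Step 3 to return $Y=0$ and $O'=O_0$ if $\|X_b-L\|_O\ge M_0$. Change Step 5 to

$$y_j=z_j+\frac{b-\ell_j}{\ell_{j_0}}\,z_{j_0},$$

where $j_0\notin D$ minimizes $\|z_{j_0}\|_p$. Then $Y$ has centered rank at most $r$, $O'$ is admissible, and $\|X-Y\|_{O'}\le F(\gamma)\|X_b-L\|_O$.

The proof is in Section 7.2. If $X$ arises from a clean matrix by corrupting an admissible set of cells, the norm of the clean matrix is a valid $M_0$, whatever the corrupted values. In Case 1 with $h=0$, the best $M_0$ is found by dropping the $k$ cells of largest absolute value.

## 5 APPLICATIONS

### 5.1 General losses

Let $\rho:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and not identically zero, with $\rho(0)=0$. Define $\Phi(A)=\sum_{i,j}\rho(|A_{ij}|)$. Let $\Phi_c$ be the infimum of $\Phi(X-Y)$ over centered rank at most $r$. Let $\Phi_u(b)$ be the infimum of $\Phi(X_b-L)$ over rank at most $r+1$.

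**Corollary 1:** Fix $m$, $r$ and $t\ge1$. Then $\lim_{b\to\infty}\Phi_u(b)=\Phi_c$ for every dataset in $\mathbb R^m$ if and only if $\rho$ is unbounded or $t\ge m-r$.

For example, one row suffices for the Huber loss, while the Tukey loss requires $m-r$.

**Proof:**

1. As in Theorem 1, $\Phi_u(b)\le\Phi_c$.
2. Fix $T$, let $b>T$, and call a residual of $L$ *large* if its absolute value exceeds $T$. Choose the bias row with the fewest large residuals, let $D$ be their columns, and form $Y$ by Steps 5 and 6. Outside $D$, Lemma A3 applies with $\delta=T/b$. A residual that is not large grows by at most $\delta(T+\max|X_{ij}|)/(1-\delta)$. By uniform continuity on bounded intervals, the loss of these cells grows by $o(1)$ as $b\to\infty$, uniformly in $L$.
3. If $\rho$ is unbounded, choose $T$ with $\rho(T)>\Phi_c+1$. A matrix $L$ of loss at most $\Phi_c+1$ has no large residuals, so $\Phi_c\le\Phi_u(b)+o(1)$.
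4. If $\bar\rho=\sup\rho<\infty$ and $t\ge m-r$, choose $T$ with $\rho(T)\ge(1-\epsilon)\bar\rho$. The loss of a data cell with a large residual grows by at most $\epsilon\bar\rho$. The columns in $D$ cost $Y$ at most $(m-r)|D|\bar\rho$, while the bias rows cost $L$ at least $t|D|(1-\epsilon)\bar\rho$. Hence $\Phi_c\le\Phi_u(b)+\epsilon(m+t)n\bar\rho+o(1)$ for every $\epsilon\in(0,1)$.
5. If $\bar\rho<\infty$ and $t<m-r$, take $X^-$ from Section 7.1 with $k=t$, so that $K(t)=m-r$. It consists of copies of $r+1$ vectors and one zero column. For the data $\Lambda X^-$, replacing the bias of that column by zero gives $\Phi_u(b)\le t\bar\rho$ for all $b$. By Theorem 3 with $p=\infty$, there is $\eta>0$ such that every centered fit of $X^-$ has at least $m-r$ residuals of size at least $\eta$. So $\Phi_c\ge(m-r)\rho(\Lambda\eta)>t\bar\rho$ for large $\Lambda$. ■

### 5.2 Approximation schemes

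We use two known results for a fixed rank and a fixed $\epsilon\in(0,1)$. For fixed $0<p<2$ and polynomially bounded integer entries, the uncentered entrywise $\ell_p$ problem has a randomized polynomial time $(1+\epsilon)$-approximation [2, Theorem 1]. For rational entries, minimizing the number $\|\cdot\|_0$ of mismatched cells also has a polynomial time $(1+\epsilon)$-approximation, with output given in algebraic numbers [6, Theorem 1.1].

**Corollary 2:** Both results hold with centered rank in place of rank. Moreover, with $t=m-r$ and $b=1$,

$$\min_{Y\text{ of centered rank}\le r}\|X-Y\|_0=\min_{\operatorname{rank}L\le r+1}\|X_b-L\|_0.$$

**Proof:** For $0<p<2$ apply Theorem 2 with $k=h=0$. A constant $\gamma$ brings $F(\gamma)$ as close to 1 as required, so $b$ can be a polynomially bounded integer.

For mismatches, let $O$ be the set where $L\ne X_b$, and run Steps 4–6 for the total budget. Outside $D$ we have $\ell_j=b$, so $y_j=z_j$, and these points lie in an $r$-flat by Lemma A3. The count in the proof of Theorem 2 gives $\|X-Y\|_0\le|O|$. Appending bias rows to $Y$ gives the reverse inequality between the minima. For fixed $r$, each arithmetic test and each output value involves a bounded number of entries, so the conversion takes polynomial time. ■

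## 6 CONCLUDING REMARKS

The bias method extends to cellwise outliers, weights, missing values and robust losses once the bias is repeated often enough. For a total budget the augmentation at most doubles the size of the input.

The results have limits. Theorem 3 concerns one call with rank $r+1$, an unchanged budget, and coordinates appended point by point. It does not exclude other kinds of reduction. For the point budget with $m\le(r+2)s+r$ we prove only sufficiency. What transfers is the approximation ratio of ALG, and we make no claim that assumptions such as incoherence survive the augmentation. The analysis assumes exact arithmetic, and we report no experiments.

## 7 APPENDIX: CORRECTNESS OF THE REPEATED BIAS METHOD

**Notation.** Let $L$ have rank at most $r+1$. Write $Z=(z_1\ldots z_n)$ for its first $m$ rows and $B$ for its bias rows. Let $\alpha=\|X-Z\|_O$, and let $\beta$ be the $\ell_p$ norm of the values $B_{aj}-b$ on kept cells. Then $G=\|X_b-L\|_O=\|(\alpha,\beta)\|_p$. For $p\ge1$, Hölder's inequality gives

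$$\alpha+\frac{2\beta}{\gamma-1}\le F(\gamma)\,G.\tag{4}$$

The first lemma is classical. See, e.g., the barycentric spanners of [1].

**Lemma A1:** A finite family of vectors spanning a space of dimension $d$ contains $d$ members such that every member is a combination of them with coefficients in $[-1,1]$.

**Proof:** Choose $d$ members with the largest absolute determinant in a basis of the span, and apply Cramer's rule. ■

The next lemma shows that the rank constraint controls a bias row even on its outlier cells.

**Lemma A2:** If every $r+2$ or fewer columns share a kept bias row, then some row $a$ satisfies $|B_{aj}-b|\le(2r+3)\beta$ for all $j$.

**Proof:** Apply Lemma A1 to the columns of $B$. There is a set $J$ of at most $r+1$ columns, and there are coefficients $|c_{ij}|\le1$, such that $B_{aj}=\sum_{i\in J}c_{ij}B_{ai}$ for all $a,j$. Fix a row $a$ that is kept on $J$. Given $j$, take a row $a'$ that is kept on $J\cup\{j\}$. Then

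$$B_{aj}-b=(B_{a'j}-b)+\sum_{i\in J}c_{ij}(B_{ai}-B_{a'i}).$$

Every entry of $B$ on the right is kept, and hence within $\beta$ of $b$. The right side is at most $\beta+2(r+1)\beta$ in absolute value. ■

**Lemma A3:** Let a bias row $\ell$ of $L$ satisfy $|\ell_j-b|\le\delta b$ for all $j$, where $b>0$ and $\delta<1$. Then the matrix $Y$ with columns $y_j=(b/\ell_j)z_j$ has centered rank at most $r$, and in every cell

$$|X_{ij}-Y_{ij}|\le|X_{ij}-Z_{ij}|+\delta\big(|X_{ij}|+|X_{ij}-Y_{ij}|\big).\tag{5}$$

**Proof:** The vectors $(y_j,b)$ are multiples of $(z_j,\ell_j)$, so they span a space of dimension at most $r+1$. The last coordinate is a nonzero functional on this space, and the differences $(y_j-y_{j'},0)$ lie in its kernel. They therefore span dimension at most $r$. Inequality (5) follows from $Z_{ij}-Y_{ij}=(\ell_j/b-1)Y_{ij}$ and the triangle inequality. ■

Inequality (5) involves only the cell $(i,j)$. It stays useful when $L$ is arbitrarily large on the ignored cells.

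**Theorem A:** Suppose that $\|X\|_O\le M$, $G<M$ and $b\ge\kappa\gamma M$. Suppose that a bias row $\ell$ of $L$ satisfies $|\ell_j-b|\le\kappa\beta$ for all $j$. Then the matrix $Y$ of Lemma A3 has centered rank at most $r$, and $\|X-Y\|_O\le F(\gamma)G$.

**Proof:** Lemma A3 applies with $\delta=\beta/(\gamma M)<1/\gamma$. Write $E=\|X-Y\|_O$.

For $p\ge1$, (5) gives $E\le\alpha+\delta(M+E)$. Since $\alpha<M$, we have $M+E\le2M+(M+E)/\gamma$, and so $M+E\le2M\gamma/(\gamma-1)$. Substituting back gives $E\le\alpha+2\beta/(\gamma-1)$, and (4) completes this case.

For $p<1$ the $p$th power is subadditive, so (5) gives $E^p\le\alpha^p+\delta^p(M^p+E^p)$. The same argument gives $M^p+E^p\le2M^p\gamma^p/(\gamma^p-1)$. Since $\gamma^p\ge3$,

$$E^p\le\alpha^p+\frac{2\beta^p}{\gamma^p-1}\le\alpha^p+\beta^p=G^p.\qquad■$$

### 7.1 Proof of Theorem 3

Let $H=\{(f(1),\ldots,f(m)):\deg f\le r\}$, where $f$ ranges over real polynomials. Restriction to any $r+1$ coordinates maps $H$ bijectively onto $\mathbb R^{r+1}$. In particular, a nonzero vector of $H$ has at least $m-r$ nonzero entries. Let $u_0,\ldots,u_r$ be a basis of $H$, and let $P$ be its affine hull. Then $P$ is an $r$-flat and $0\notin P$. We write $e_i$ for the coordinate vectors.

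**Part 1.** Write $k=dt+d'$ with $0\le d'<t$. Then $d\ge1$, $m-r\ge2$, and $K=K(t)=d(m-r)+d'>k$.

1. *There is a vector $v$, supported on the first $t$ coordinates, that differs from every vector of $H$ in at least $t$ coordinates.* Otherwise $\operatorname{span}(e_1,\ldots,e_t)$ is covered by the finitely many subspaces $H+\operatorname{span}(e_i:i\in S)$ with $|S|=t-1$. It then lies in one of them. Taking $i\le t$ outside that $S$ gives a nonzero vector of $H$ supported on $S\cup\{i\}$, which is impossible since $t<m-r$.

2. Let $X^+$ consist of at least $K$ copies of each $u_a$, together with $d$ copies of $u_0+v$ and $d'$ copies of $u_0+e_1$. Changing $k$ cells puts all its columns in $P$, so $\mathrm{OPT}_c(X^+)=0$. Let $X^-$ be obtained by replacing each copy of $u_0+v$ by $0$.

3. *Suppose that $|O|<K$, and that $m\times n$ matrices $Z^{(\nu)}$ of rank at most $r+1$ converge to $X^+$ or to $X^-$ on the kept cells. Then each data column with fewer than $m-r$ cells in $O$ agrees on its kept cells with a vector of $H$. If the $Z^{(\nu)}$ have centered rank at most $r$, that vector is in $P$.*

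   Indeed, each $u_a$ has a copy that avoids $O$, and the corresponding columns $u_a^{(\nu)}$ of $Z^{(\nu)}$ tend to $u_a$. For large $\nu$ they are linearly independent, so column $j$ has a unique expression $\sum_a\lambda_a^{(\nu)}u_a^{(\nu)}$. Restrict this equation to $r+1$ kept coordinates of column $j$. The matrix of the resulting system tends to an invertible matrix, so $\lambda^{(\nu)}$ has a limit $\lambda$. The required vector is $\sum_a\lambda_au_a$. In the centered case the $u_a^{(\nu)}$ affinely span the flat, so the coefficients sum to 1.

4. Suppose that $X^-$ has $E_c(r,O)=0$ with $|O|<K$. No vector of $P$ vanishes on $r+1$ coordinates, so by step 3 each zero column has at least $m-r$ cells in $O$. Each copy of $u_0+e_1$ has at least one, because $e_1\notin H$. Thus $|O|\ge K$, a contradiction.

5. Suppose that $\mathrm{OPT}_u(X^+_\varphi)=0$. There are a set $O$ with $|O|\le k$ and matrices $L^{(\nu)}$ of rank at most $r+1$ whose errors tend to zero. By steps 1 and 3, each copy of $u_0+v$ has at least $t$ data cells in $O$. In those columns replace the outliers by the $t$ appended cells, and set the columns of $L^{(\nu)}$ to zero. Neither the rank nor $|O|$ increases. The new columns fit $X^-_\varphi$ exactly on their kept cells, and all other columns are unchanged. Hence $\mathrm{OPT}_u(X^-_\varphi)=0$.

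**Part 2.**

1. Let $u_{r+1}=-(u_0+\cdots+u_r)$. Let $X^-$ have the columns $u_0,\ldots,u_{r+1}$, followed by copies of $u_0$.

2. An admissible $O$ meets the first $r+2$ columns in at most $(r+2)s$ rows, which leaves at least $r+1$ rows intact. On $r+1$ such rows the only linear relation among these columns is, up to scale, $\sum_au_a=0$. Its coefficients have a nonzero sum, so the restricted columns are affinely independent. This property survives small perturbations, so $E_c(r,O)>0$.

3. Split the $t$ appended rows into $r+2$ blocks of at most $s$ rows, allowing empty blocks. In the column $(u_a,\varphi(u_a))$ change only the entries of block $a$, choosing them so that the $r+2$ columns sum to zero. Treat all copies of $u_0$ alike. The resulting matrix has rank at most $r+1$ and differs from $X^-_\varphi$ in at most $s$ cells per column. ■

### 7.2 Proof of Theorem 4

If $G\ge M_0$ the claim is immediate, so assume $G<M_0$. We work with the columns that are neither removed nor in $D$. The other columns, and the admissibility of $O'$, are handled as in Theorem 2.

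1. As in Theorem 2, $|\ell_j-b|\le\kappa\beta$. Since $\beta<M_0\le M$, we have $\ell_{j_0}\ge\kappa(\gamma-1)M>0$.

2. The vector $(y_j,b)$ equals $(z_j,\ell_j)+\frac{b-\ell_j}{\ell_{j_0}}(z_{j_0},\ell_{j_0})$. The dimension argument of Lemma A3 shows that the $y_j$ lie in an $r$-flat.

3. In Case 1 some column avoids both $O$ and $O_0$. Its $z_j$ has norm at most $M_0+\alpha$, so $\|z_{j_0}\|_p\le2M_0$. Also $\|b\mathbf 1-\ell\|_p\le\beta$, because the chosen row is kept.

4. In Case 2 apply Lemma A1 to the rows of $Z$, selecting at most $r+1$ of them. By the assumption on $n$, some column avoids both $O$ and $O_0$ in the selected rows. Its entries are at most $2M_0$ in absolute value in those rows, and hence at most $2(r+1)M_0$ in all rows. Thus $\|z_{j_0}\|_p\le2(r+1)m^{1/p}M_0$. Also $\|b\mathbf 1-\ell\|_p\le n^{1/p}\kappa\beta$.

5. In both cases the entrywise norm of $Y-Z$ satisfies

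$$\|Y-Z\|_p=\frac{\|z_{j_0}\|_p\,\|b\mathbf 1-\ell\|_p}{\ell_{j_0}}\le\frac{2\kappa M\beta}{\kappa(\gamma-1)M}=\frac{2\beta}{\gamma-1}.$$

The triangle inequality and (4) give the error bound. ■
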